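# How Many Potential Schedules Can an Airplane Refueling Problem Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the airplane refueling problem in its scheduling form $1||\sum w_j(-\frac1{C_j})$. A *potential schedule* is one that obeys the pairwise dominance rule of the problem, with identical jobs kept in a fixed order. Li, Hu, Luo and Cui bounded the running time of their exact algorithm in terms of the number of potential schedules, and we ask how large this number can be. We prove that its maximum over $n$-job instances is $\lambda^{n+o(n)}$ for a constant with $2.868<\frac{5+\sqrt{13}}3\le\lambda\le 2.9$. This refutes a claimed bound of $2^{n-2}$. If the banned intervals are dropped from the rule, the maximum is exactly the $n$th Catalan number. The algorithm itself has a smaller worst case, which we determine to be $(1+\sqrt2)^n$ up to polynomial factors. Finally, computing the number of potential schedules is #P-complete, and even a very coarse estimate is NP-hard.

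## 1 Introduction

In the airplane refueling problem, which goes back to a puzzle of Gamow and Stern [2], airplanes fly together, pass fuel to one another and leave the fleet one at a time. The task is to choose the order of departures that carries the last airplane farthest. Woeginger [14] posed the version with arbitrary tank volumes and consumption rates.

**Problem definition.** Reversing the order of departures gives a single machine problem [13]. Each job $j$ has a processing time $p_j>0$ (the consumption rate) and a weight $w_j>0$ (the tank volume). A schedule is an order of the jobs, processed without idle time. We write $t_j$ and $C_j=t_j+p_j$ for the start and completion times of job $j$. The objective is to maximize $\sum_j w_j/C_j$.

**Dominance properties.** The better order of two adjacent jobs depends on when the pair starts, and it changes at most once as this time grows. Vásquez [13] extended the comparison to jobs that are not adjacent. Li, Hu, Luo and Cui [10] call the schedules that pass all these tests *potential schedules*. They observe that the tests forbid each job to start in certain *banned intervals*.

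Their algorithm FastSchedule takes $O(n^2(\log n+K))$ time on an instance with $K$ potential schedules, and they suggest $K$ as a measure of hardness. This leaves open how large $K$ can be, how slow the algorithm can be, and whether $K$ can be estimated in advance.

**Related work.** Harks [6] recently proved that the problem is NP-complete. Gamzu and Segev [3] gave a polynomial-time approximation scheme, and Lomachenko and Enikeev [11] showed that the greedy potential schedule of [10] is a $\frac12$-approximation. Gmeiner and Schulz [5] connected the problem with block stacking and appointment scheduling. A shortest path computation over all subsets of jobs solves it in $O(n2^n)$ time, but FastSchedule is much faster on the random instances of [10].

The closest work is that of Cui and Li [1]. They consider *sequential feasible solutions*, a class that contains the potential schedules, and state that there are at most $2^{n-2}$ of them [1, Theorem 3]. We will see that this fails even for potential schedules, already at $n=5$.

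FastSchedule resembles Lawler's decomposition for total tardiness [9]. For that problem, Garraffa et al. [4] derive an $O^*((1+\sqrt2)^n)$ upper bound from the fact that two adjacent positions of the branching job cannot both survive. We borrow this idea for Lemma 2 and for the upper bound in Theorem 3.

**Our contribution.** Identical jobs are always kept in a fixed order, since otherwise $n$ copies of one job would give $n!$ schedules. We prove the following.

1. The maximum number of potential schedules grows at an exponential rate $\lambda$ between $(5+\sqrt{13})/3=2.8685\ldots$ and $2.9$. Every base below the lower bound is reached with integer processing times bounded by a constant that depends on the base. We find the maximum exactly for $n\le7$, but we do not determine $\lambda$ exactly.
2. Without banned intervals, the maximum is exactly the Catalan number $\mathrm{Cat}_n=\frac1{n+1}\binom{2n}n$.
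3. The worst-case running time of FastSchedule is $(1+\sqrt2)^n$ up to polynomial factors. It can therefore be exponentially smaller than $K$, and also exponentially larger than the time of the subset method.
4. Computing $K$ is #P-complete. For each fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $K\le 2^{n^\varepsilon}$ from $K\ge2^{n/4}$.

The main construction is a family of instances that we call *ladders*. Their long jobs come in pairs of rapidly growing length. Moving a short job then has too little effect on the start times to destroy the choices available to longer ones.

**Organization.** Section 2 restates the rule and the algorithm. Section 3 proves the basic lemmas and constructs ladders. Section 4 counts schedules, Section 5 treats the two algorithmic questions, and Section 6 concludes.

## 2 Preliminaries

An *instance* $(J,t)$ consists of a job set and a start time $t\ge0$. The original problem has $t=0$. Jobs are indexed so that $i<j$ implies $p_i\le p_j$, and subsets inherit the indices. We write $p(L)=\sum_{j\in L}p_j$.

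**Auxiliary function.** Put $\rho_j=w_j/p_j$ and, following [10], $\varphi_j(t)=\rho_j/(t+p_j)$. For $i<j$, the ratio $\varphi_j/\varphi_i$ is continuous and nondecreasing. Hence there is a unique *threshold* $t^*_{ij}\in[0,\infty]$ such that, for all $t\ge0$,

$$\varphi_j(t)\ge\varphi_i(t)\iff t\ge t^*_{ij}. \tag{1}$$

If $\rho_i<\rho_j$, then $t^*_{ij}=(\rho_ip_j-\rho_jp_i)/(\rho_j-\rho_i)$ whenever this number is nonnegative.

**Dominance rule.** In terms of start times, the rule of [10, Corollary 1] reads as follows.

**Definition 1.** A schedule is *potential* if, for all $i<j$:

- **(P1)** if $i$ precedes $j$, then $t_i<t^*_{ij}$;
- **(P2)** if $j$ precedes $i$, then $t_i\ge t^*_{ij}+p_j$.

The interval $[t^*_{ij},t^*_{ij}+p_j)$ is the banned interval that $j$ imposes on $i$. Identical jobs have threshold $0$, which fixes their order.

Let $K(J,t)$ be the number of potential schedules, with $K(\emptyset,t)=1$, and let $K_n=\max_{|J|=n}K(J,0)$. An instance with one or two jobs has exactly one potential schedule.

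**The algorithm.** The branches of FastSchedule are described by the next definition.

**Definition 2.** Let $a\in J$. An *$a$-cut* of $(J,t)$ is a set $L\subseteq\{j\in J:j>a\}$ for which $\tau=t+p(L)$ satisfies

$$t^*_{aj}+p_j\le\tau\quad(j\in L),\qquad\quad \tau<t^*_{aj}\quad(j\in J\setminus L,\ j>a).$$

Its two *parts* are the instances $(L,t)$ and $(R,\tau+p_a)$, where $R=J\setminus(L\cup\{a\})$.

FastSchedule [10, Algorithm 1] returns at once if $|J|\le1$. Otherwise it selects the *pivot* $\alpha$ that maximizes $\varphi_\alpha(t)$, with ties going to the larger index. For every $\alpha$-cut it calls itself on both parts, and it returns the best of the resulting schedules. It does not store solved subproblems. Apart from the recursion, a call takes polynomial time.

## 3 Technical lemmas

### 3.1 Splitting and joining instances

The first lemma is the counterpart of [10, Lemma 7] with the shortest job in place of the pivot.

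**Lemma 1.** *Let $a=\min J$. Then $K(J,t)$ is the sum, over all $a$-cuts, of the product of the values of $K$ on the two parts.*

*Proof.* The conditions involving $a$ say exactly that the set $L$ of its predecessors is an $a$-cut. It remains to show that the condition between $j\in L$ and $k\in R$ then holds automatically. By (1),

$$\varphi_j(u)\ge\varphi_a(u)>\varphi_k(u)\qquad\text{for }u\in[\tau-p_j,\tau].$$

If $j<k$, taking $u=\tau$ gives $t^*_{jk}>\tau>t_j$, which is (P1). If $k<j$, taking $u=\tau-p_j$ gives $t^*_{kj}+p_j\le\tau<t_k$, which is (P2). ∎

**Lemma 2.** *For any $a\in J$, the sizes of two distinct $a$-cuts of $(J,t)$ differ by at least two.*

*Proof.* A cut equals $\{j\in J: j>a,\ t^*_{aj}\le\tau\}$, so the cuts are nested. If $L$ and $L\cup\{j\}$ were both cuts, with $j\notin L$, then the first would give $t+p(L)<t^*_{aj}$ and the second $t^*_{aj}\le t+p(L)$. ∎

We say that $J$ *outranks* $J'$ if $\varphi_i(u)>\varphi_j(u)$ for all $i\in J$, $j\in J'$ and $u\ge0$. Each ratio $\varphi_j/\varphi_i$ is bounded on $[0,\infty)$. So we can always make $J$ outrank $J'$ by multiplying the weights of $J'$ by a small constant, which changes no threshold within $J'$.

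**Lemma 3.** *If $J$ outranks $J'$, then $K(J\cup J',t)=K(J,t)\,K(J',t+p(J))$.*

*Proof.* Let $i\in J$ and $j\in J'$. Their threshold is $\infty$ if $i<j$ and $0$ if $j<i$. In both cases the pair satisfies Definition 1 if and only if $i$ precedes $j$. ∎

### 3.2 Ladders

Let $s,l,r\ge0$ be integers, and put $h=l+1$ and $m=l+1+r$. Consider jobs that, in the order of their indices, are

$$1,\dots,s,\ x_1,y_1,\ \dots,\ x_m,y_m.$$

The jobs $x_k,y_k$ form *pair* $k$ and have *level* $k$. The jobs $1,\dots,s$ are called *free* and have level $h$. Let $P(a,b]$ be the union of the pairs $a+1,\dots,b$, and set

$$Q_k=p_{x_k},\qquad \sigma_k=p(\{1,\dots,s\})+p(P(0,k]).$$

**Definition 3.** These jobs form a *ladder of type $(s,l,r)$ at time $t_o$* if, whenever $i<j$ and $j$ has level $k$,

$$t_o+\sigma_{k-1}<t^*_{ij}\le t_o+Q_k. \tag{2}$$

**Lemma 4.** *Let $s\ge1$ and $S=s(s+1)/2$. Give free job $i$ length $i$, and give $x_k$ and $y_k$ lengths $Q_k=20^{m+k}S$ and $2Q_k$. For every $t_o\ge3Q_m$ there are weights that make these jobs a ladder at time $t_o$.*

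*Proof.* For a job $j$ of level $k$, put

$$d_j=t_o+\frac{Q_k}2,\qquad w_j=\frac{p_j(d_j+p_j)}{d_j},\qquad \kappa_j=\frac{p_j}{d_j+p_j}.$$

Then $1/\varphi_j(t)=t+\kappa_j(d_j-t)$.

Let $i<j$, where $j$ has level $k$. Since $\sigma_{k-1}<S+3Q_k/19<Q_k/4$, it suffices to prove $|t^*_{ij}-d_j|\le Q_k/4$. If $i$ also has level $k$, then $d_i=d_j$ and $\kappa_i<\kappa_j$, so $t^*_{ij}=d_j$.

Otherwise $j$ belongs to pair $k$ and $p_i\le Q_k/10$. Both $d_i+p_i$ and $d_j+p_j$ lie in $[t_o,2t_o]$, so $\kappa_i/\kappa_j\le2p_i/p_j\le\frac15$. The lines $1/\varphi_i$ and $1/\varphi_j$ therefore cross at a time whose distance from $d_j$ is

$$\frac{\kappa_i}{\kappa_j-\kappa_i}\,|d_j-d_i|\le\frac{3p_i}{Q_k}\,|d_j-d_i|.$$

If $i$ belongs to an earlier pair, then $|d_j-d_i|\le Q_k/2$, and the distance is at most $0.15\,Q_k$. If $i$ is free, then $p_i\le S$ and $|d_j-d_i|\le Q_m/2$, and the distance is at most $1.5\cdot20^{m-1}S<Q_k/4$. ∎

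For the rest of this section we fix a ladder at time $t_o$ and use only (2).

**Lemma 5.** *Let $J'$ be a nonempty subset of the ladder, $i=\min J'$, $t\ge t_o$ and $0\le c\le m$. Let $L$ consist of the jobs of $J'\setminus\{i\}$ of level at most $c$. Suppose that $t+p(L)\le t_o+\sigma_c$, and that $L$ is empty or contains both $x_c$ and $y_c$. Then $L$ is an $i$-cut of $(J',t)$.*

*Proof.* Put $\tau=t+p(L)$. If $j\in J'\setminus\{i\}$ has level above $c$, then $t^*_{ij}>t_o+\sigma_c\ge\tau$. If $j\in L$, then $L\setminus\{j\}$ contains a job of pair $c$, so $\tau-p_j\ge t_o+Q_c\ge t^*_{ij}$. ∎

Define positive integers $e_k$ and $f_k$ by

$$e_0=1,\qquad f_k=\sum_{c=0}^k e_ce_{k-c},\qquad e_{k+1}=f_k+\sum_{c=1}^k f_ce_{k-c}.$$

Thus $e_0,\dots,e_3=1,1,4,20$ and $f_0,\dots,f_3=1,2,9,48$. The series $E(X)=\sum_k e_kX^k$ satisfies

$$E=1+X\,(E^3+E^2-E). \tag{3}$$

An instance $(P(a,b],t)$ with $t_o\le t\le t_o+\sigma_a$ is called a *block of $b-a$ pairs*.

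**Lemma 6.** *A block of $k$ pairs has at least $e_k$ potential schedules.*

*Proof.* We use induction, the case $k=0$ being trivial. Let $(P(a,b],t)$ be a block of $k+1$ pairs, and write $x=x_{a+1}$ and $y=y_{a+1}$.

First consider the instance $(\{y\}\cup P(a+1,c],\,t')$, where $a+1\le c\le b$ and $t'\in\{t,t+p_x\}$. For $a+1\le c'\le c$ we have

$$t'+p_y+p(P(a+1,c'])\le t_o+\sigma_{c'}.$$

By Lemma 5, $P(a+1,c']$ is a $y$-cut. Its parts are blocks of $c'-a-1$ and $c-c'$ pairs. By Lemma 1 and induction, this instance has at least $f_{c-a-1}$ potential schedules.

Now return to $(P(a,b],t)$. Lemma 5 with $c=a$ shows that the empty set is an $x$-cut, and this cut contributes at least $f_k$. For $a+2\le c\le b$, Lemma 5 gives the $x$-cut $\{y\}\cup P(a+1,c]$. Its right part is a block of $b-c$ pairs, so it contributes at least $f_{c-a-1}e_{b-c}$. These contributions add up to $e_{k+1}$. ∎

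We now add the free jobs. For $1\le i\le s+1$, a *stage-$i$ instance* has the form

$$\big(\{i,\dots,s\}\cup P(a,b],\ t\big),\qquad a<h\le b,\qquad t_o\le t\le t_o+\sigma_a-p(\{i,\dots,s\}).$$

The whole ladder, started at $t_o$, is a stage-1 instance. Every stage-$(s+1)$ instance is a block.

**Lemma 7.** *A stage-$i$ instance with $i\le s$ has distinct $i$-cuts $L_a=\emptyset,L_{a+1},\dots,L_b$ with the following property. One part of $L_c$ is a stage-$(i+1)$ instance. The other is a block, formed by the first $c-a$ pairs if $c<h$ and by the last $b-c$ pairs if $c\ge h$.*

*Proof.* Take $L_c=P(a,c]$ for $c<h$, and $L_c=\{i+1,\dots,s\}\cup P(a,c]$ for $c\ge h$. These sets satisfy the hypotheses of Lemma 5. The left part starts at $t$. The right part starts no later than $t_o+\sigma_c-p(\{i+1,\dots,s\})$ if $c<h$, and no later than $t_o+\sigma_c$ if $c\ge h$. These are the required bounds. ∎

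So each free job in turn chooses a side and splits off some pairs on that side, possibly none. The only restriction is that at most $l$ pairs in total are split off on the left and at most $r$ on the right. We call such a sequence of $s$ choices a *route*.

Summing over routes with Lemmas 1 and 6 shows that a ladder $J$ satisfies

$$K(J,t_o)\ \ge\sum_{l'\le l,\ r'\le r}e_{m-l'-r'}\cdot[X^{l'}Y^{r'}]\,\big(E(X)+E(Y)\big)^s, \tag{4}$$

where the square brackets extract a coefficient. For $s=0$ the right side is $e_m$, and for $s=1$ it is $f_m$.

## 4 The number of potential schedules

### 4.1 The growth rate

Put $\lambda_0=(5+\sqrt{13})/3$. Our main theorem is the following.

**Theorem 1.**

1. *Every instance with $n\ge3$ jobs has at most $1.07\cdot0.725^n\,\mathrm{Cat}_n<2.9^n$ potential schedules.*
2. *For every $\mu\in(1,\lambda_0)$ there is a constant $p_{\max}$ such that, for all large $n$, some set $J$ of $n$ jobs with processing times in $\{1,\dots,p_{\max}\}$ has $K(J,0)\ge\mu^n$.*
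3. *The limit $\lambda=\lim K_n^{1/n}$ exists, and $\lambda_0\le\lambda\le2.9$.*
4. *The values $K_1,\dots,K_7$ are $1,1,2,4,9,20,48$.*

We prepare the proof with two estimates. Call a set of integers *sparse* if it has no two consecutive elements, and define

$$U_0=1,\qquad U_n=\max_{Z\subseteq\{0,\dots,n-1\}\text{ sparse}}\ \sum_{q\in Z}U_qU_{n-1-q}. \tag{5}$$

**Lemma 8.** *Let $\theta=0.725$ and $b_n=1.07\,\theta^n\mathrm{Cat}_n$. Then $U_n\le b_n$ for all $n\ge3$.*

*Proof.* We have $U_1=U_2=1$, and Table 1 settles $3\le n\le24$. In this range the maximum in (5) is attained by taking $0,n-1,2,n-3,4,\dots$ for as long as the set stays sparse.

**Table 1.** The values of (5) and the ratios $\gamma_n=U_n/(\theta^n\mathrm{Cat}_n)$, rounded up.

| $n$ | $U_n$ | $\gamma_n$ | $n$ | $U_n$ | $\gamma_n$ |
|---|---|---|---|---|---|
| 3 | 2 | 1.050 | 14 | 30344 | 1.024 |
| 4 | 4 | 1.035 | 15 | 79904 | 1.026 |
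| 5 | 9 | 1.070 | 16 | 209008 | 1.015 |
| 6 | 20 | 1.044 | 17 | 555924 | 1.016 |
| 7 | 48 | 1.063 | 18 | 1469696 | 1.005 |
| 8 | 114 | 1.045 | 19 | 3940880 | 1.005 |
| 9 | 284 | 1.056 | 20 | 10511224 | 0.995 |
| 10 | 700 | 1.039 | 21 | 28370048 | 0.994 |
| 11 | 1788 | 1.046 | 22 | 76200112 | 0.985 |
| 12 | 4528 | 1.033 | 23 | 206798192 | 0.983 |
| 13 | 11768 | 1.037 | 24 | 558793792 | 0.975 |

Let $n\ge25$, assume the bound for smaller indices, and fix a sparse set $Z$. Put

$$g_q=\mathrm{Cat}_q\,\mathrm{Cat}_{n-1-q}/\mathrm{Cat}_n\qquad(0\le q\le n-1).$$

These numbers are symmetric and sum to $1$. The ratio $\mathrm{Cat}_{k+1}/\mathrm{Cat}_k=(4k+2)/(k+2)$ increases with $k$, so $g_q$ is log-convex, and hence convex, in $q$. We measure the terms of (5) in units of $b_n/\theta$.

*Outer positions.* The set $Z$ contains at most one of $0,1$ and at most one of $2,3$. Since $b_{k+1}\ge2b_k$ for $k\ge3$, these four positions contribute at most $b_{n-1}+b_{n-3}$. The same holds for the last four positions. Together this is $2g_0+\theta^{-2}g_2$ units.

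*Inner positions.* A position $q$ with $4\le q\le n-5$ contributes at most $b_qb_{n-1-q}$, which is $1.07\,g_q$ units. Replace $g_q$ by the upper bound $\frac14(g_{q-1}+2g_q+g_{q+1})$ and sum over the inner positions of $Z$. As $Z$ is sparse, each inner index receives a total coefficient of at most $\frac12$, and the indices $3$ and $n-4$ receive at most $\frac14$. So the inner positions contribute at most $1.07\,(\frac12-g_0-g_1-g_2-\frac12g_3)$ units.

Since $\theta^{-2}<1.9025$, the total number of units is at most

$$F=0.535+0.93\,g_0-1.07\,g_1+0.8325\,g_2-0.535\,g_3,$$

and we must show $F\le\theta$. Put

$$\eta_k=\frac{4^k\,\mathrm{Cat}_{n-k}}{\mathrm{Cat}_n}-1=\prod_{i=0}^{k-1}\frac{n+1-i}{n-\frac12-i}-1.$$

Then

$$g_0=\frac{1+\eta_1}4,\qquad g_1=\frac{1+\eta_2}{16},\qquad g_2=\frac{1+\eta_3}{32},\qquad g_3=\frac{5(1+\eta_4)}{256}.$$

The sequence $\eta_k$ is convex and $\eta_0=0$, so $\eta_2\ge2\eta_1$ and $\eta_4\ge\frac43\eta_3$. Substituting gives

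$$F\le0.7162+0.099\,\eta_1+0.0121\,\eta_3.$$

Both $\eta_1$ and $\eta_3$ decrease with $n$. At $n=25$ they are below $0.062$ and $0.205$, respectively. Hence $F<0.7249<\theta$. ∎

**Lemma 9.** *For every $\mu\in(1,\lambda_0)$ there is a type $(s,l,r)$ with $s\ge1$ such that every ladder $J$ of this type at a time $t_o$ has $K(J,t_o)>\mu^{|J|}$.*

*Proof.* Let $z=1/\lambda_0$. We first show that $2zE(z^2)\ge1$. This is clear if the series diverges. Otherwise, by (3), the number $u=E(z^2)-1\ge0$ satisfies $\psi(u)=z^2$, where

$$\psi(u)=\frac{u}{(1+u)(1+3u+u^2)}.$$

Let $u_0=(\sqrt{13}-1)/6<0.44$. Then $\lambda_0=2(1+u_0)$ and $1+3u_0+u_0^2=4u_0(1+u_0)$, so $\psi(u_0)=z^2$. The derivative $\psi'(v)$ has the sign of $1-4v^2-2v^3$, which is positive on $[0,0.44]$. Therefore $u\ge u_0$, that is, $2zE(z^2)\ge1$.

Put $N(s,l,r)=[X^lY^r](E(X)+E(Y))^s$. Then

$$\sum_{s\ge1}\sum_{l,r\ge0}N(s,l,r)\,z^{s+2l+2r}=\sum_{s\ge1}\big(2zE(z^2)\big)^s=\infty.$$

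If $N(s,l,r)\le\mu^{s+2l+2r+2}$ held for all these types, the left side would converge, because $\mu z<1$. So the inequality fails for some type. A ladder of that type has $s+2l+2r+2$ jobs and, by (4), at least $N(s,l,r)$ potential schedules. ∎

*Proof of Theorem 1.* (1) Lemmas 1 and 2 give $K(J,t)\le U_{|J|}$ by induction. Now apply Lemma 8 and $\mathrm{Cat}_n\le4^n/(n+1)$.

(2) Choose $\mu'\in(\mu,\lambda_0)$ and take the type that Lemma 9 gives for $\mu'$. Let $n_0$ be its number of jobs, and let $k=\lfloor(n-1)/n_0\rfloor$.

Begin with $n-kn_0\ge1$ single jobs of length $3Q_m$, with $Q_m$ as in Lemma 4. Then append $k$ ladders from that lemma, each with $t_o$ equal to the total length of all earlier jobs. Scale the weights so that each single job and each ladder outranks everything after it.

The lengths in Lemma 4 do not depend on $t_o$, so we may take $p_{\max}=3Q_m$. By Lemma 3 there are at least $(\mu')^{n-n_0}$ potential schedules, and this exceeds $\mu^n$ for large $n$.

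(3) Let $J$ and $J'$ attain $K_n$ and $K_{n'}$. The inequalities (P1) are strict, and a delay preserves (P2). So $K(J',\delta)\ge K(J',0)$ for small $\delta>0$.

Multiplying the start time and all lengths of an instance by a common factor multiplies its thresholds by that factor. We may thus assume $\delta=p(J)$, and also that $J$ outranks $J'$. Lemma 3 gives $K_{n+n'}\ge K_nK_{n'}$. The limit exists by Fekete's lemma, and parts 1 and 2 bound it.

(4) The upper bounds are $U_1,\dots,U_7$, and the cases $n\le2$ are trivial. For the lower bounds take

$$p=(1,\,4,\,8,\,100,\,200,\,10^4,\,2\cdot10^4),\qquad \rho=(1,\,2,\,3,\,6,\,9,\,18,\,27).$$

The thresholds $t^*_{ij}$ lie in $[2,4]$ for $j\in\{2,3\}$, in $[18,100]$ for $j\in\{4,5\}$, and in $[587,10^4]$ for $j\in\{6,7\}$. Since $(\sigma_0,\sigma_1,\sigma_2)=(1,13,313)$, this is a ladder at time $0$ with one free job.

Its first $m$ pairs, with or without the free job, also form a ladder. By (4), we get $K_{2m}\ge e_m$ and $K_{2m+1}\ge f_m$ for $1\le m\le3$. ∎

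For a direct check, the first five jobs of this example have the nine potential schedules

$$12345,\ \ 12453,\ \ 13452,\ \ 14532,\ \ 23451,\ \ 24531,\ \ 34521,\ \ 45321,\ \ 23145.$$

### 4.2 The effect of banned intervals

Call a schedule *weakly potential* if it satisfies Definition 1 with the inequality in (P2) relaxed to $t_i\ge t^*_{ij}$.

In our notation, a sequential feasible solution [1, Definition 4] requires that, whenever $a$ precedes $b$, the inequality $\varphi_a\ge\varphi_b$ holds at $t_a$ or at $t_b$. By (1), every weakly potential schedule has this property. The two notions differ only in their treatment of ties.

**Theorem 2.** *The maximum number of weakly potential schedules of an $n$-job instance is exactly $\mathrm{Cat}_n$, and it is attained with start time $0$.*

*Proof.* The predecessors of job $1$ form the set $\{j>1:t^*_{1j}\le t_1\}$. Such sets are nested, so there is at most one of each size $q$. By induction over instances with arbitrary start times, there are at most $\sum_q\mathrm{Cat}_q\mathrm{Cat}_{n-1-q}=\mathrm{Cat}_n$ schedules.

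For the lower bound let $M=2^{n+2}$, $p_j=M^j$ and $\rho_j=2^j$. Then

$$t^*_{ij}=\frac{p_j-2^{j-i}p_i}{2^{j-i}-1}.$$

Since $2^{j-i}p_i\le p_j/2$, we obtain

$$p_1+\dots+p_{j-1}<4p_{j-1}=p_j/2^n\le t^*_{ij}\le p_j.$$

Hence $t_i\ge t^*_{ij}$ if and only if some job $k\ge j$ precedes $i$. So the relaxed (P2) always holds, and (P1) fails exactly when three jobs $i<j<k$ occur in the order $k,i,j$. The weakly potential schedules are therefore the $312$-avoiding permutations, of which there are $\mathrm{Cat}_n$ [8, Section 2.2.1]. ∎

The banned intervals thus lower the worst-case growth rate from $4$ to $\lambda$.

## 5 Running time and instance hardness

### 5.1 The worst case of FastSchedule

The two parts of a cut are solved separately. Their running times add, whereas their numbers of potential schedules multiply. This leads to a smaller growth rate.

**Theorem 3.** *Let $\xi=1+\sqrt2$. On any instance with $n$ jobs, FastSchedule makes fewer than $2\xi^n$ calls. For each $n\ge4$ there is an instance with start time $0$ and rational data of $O(n)$ bits per number on which it makes $\Omega(\xi^n/n^2)$ calls.*

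*Proof.* We show by induction that there are at most $2\xi^n-1$ calls. This is clear for a call without recursion. Otherwise, by Lemma 2, the $\alpha$-cuts have distinct sizes that form a nonempty sparse set $Z$. Since $\xi^2-1=2\xi$,

$$\sum_{q\in Z}\xi^q\le\frac{\xi^{n-1}}{1-\xi^{-2}}=\frac{\xi^n}2,$$

and the same bound holds for $\sum_{q\in Z}\xi^{n-1-q}$. So the number of calls is at most $1+2\xi^n-2|Z|\le2\xi^n-1$.

For the lower bound, take a ladder from Lemma 4 with $t_o=3Q_m$ and $s+2l+2r=n-3$. Add one job of length $t_o$ that outranks the ladder. All numbers can be written with $O(n)$ bits. The added job is the first pivot and its only cut is empty, so the algorithm is called on the ladder at time $t_o$.

In a stage-$i$ instance with $i\le s$, the empty set is an $i$-cut by Lemma 7. By (1), job $i$ is then the unique maximizer of $\varphi$ at the start time, so it is the pivot. Consequently the algorithm follows every route, and different routes end in different calls.

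The number of routes that split off exactly $l$ pairs on the left and $r$ on the right is

$$[X^lY^r]\Big(\frac1{1-X}+\frac1{1-Y}\Big)^s.$$

Summing over the at most $n^2$ types with $s\ge1$ and $s+2l+2r=n-3$ gives

$$[z^{n-3}]\sum_{s\ge1}\Big(\frac{2z}{1-z^2}\Big)^s=[z^{n-3}]\frac{2z}{1-2z-z^2}=\Theta(\xi^n).$$

Hence one of these types has $\Omega(\xi^n/n^2)$ routes. ∎

### 5.2 Computing the number of potential schedules

To use $K$ as a forecast of hardness, one would need to estimate it without enumerating the schedules. In general this cannot be done in polynomial time unless P = NP.

**Theorem 4.** *For rational data written in binary, computing $K(J,0)$ is #P-complete under Turing reductions. For each fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $K(J,0)\le2^{n^\varepsilon}$ from $K(J,0)\ge2^{n/4}$, where $n=|J|$.*

As in Harks's reduction [6], short jobs encode a subset by going before or after a long middle part. Our middle part has many potential schedules at one integer start time and a single one at every other.

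*Proof.* Definition 1 can be checked in polynomial time, so the counting problem is in #P.

*Source problem.* Consider Subset Sum with distinct positive integers $p_1<\dots<p_m$ of sum $A$ and a target $B\in\{1,\dots,A\}$. Exact Cover reduces to this problem with the same number of solutions: read the characteristic vectors of the $m$ distinct nonempty sets, and of their union, in base $m+1$. The decision problem is therefore NP-hard [7]. The counting problem is #P-hard, since exact covers include perfect matchings [12].

*Construction.* Fix an integer $N\ge1$ and put $H=2\cdot8^NA$. Create $m$ *items* with lengths $p_i$ and $\rho_i=(A+p_i)/A$. For $k=0,\dots,N-1$, put $B_k=B+6kH$ and create a triple $a_k,b_k,c_k$ with lengths $H,2H,3H$ and

$$\rho_{a_k}=8^{N-k},\qquad \rho_{b_k}=8^{N-k}\,\frac{B_k+1+2H}{B_k+1+H},\qquad \rho_{c_k}=8^{N-k}\,\frac{B_k+5H}{B_k+3H}.$$

The triples together form the *core*.

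*The core.* We have $t^*_{a_kb_k}=B_k+1$ and $t^*_{a_kc_k}=B_k+2H$. Suppose that triple $k$ starts at an integer time $t$. The empty set is an $a_k$-cut exactly when $t\le B_k$, and $\{b_k,c_k\}$ is one exactly when $t\ge B_k$. By Lemma 2, there is never a cut of size one. So the triple has two potential schedules if $t=B_k$, and one otherwise.

The values $\rho$ in triple $k$ lie in $[8^{N-k},2\cdot8^{N-k})$. Its jobs therefore have $\varphi(t)\ge8^{N-k}/(t+3H)$, while the jobs of later triples have $\varphi(t)<8^{N-k}/(4t+4H)$. Each triple thus outranks the later ones. By Lemma 3, the core started at an integer time $t$ has $2^N$ potential schedules if $t=B$, and one otherwise.

*The items.* Every item has $\varphi_i(A)=1/A$, so the threshold between two items is $A$. For an item $i$ and a core job $j$,

$$\varphi_j(A)<\frac{2\cdot8^N}H=\varphi_i(A),\qquad \varphi_j(H)\ge\frac2H>\varphi_i(H).$$

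Hence $A\le t^*_{ij}\le H$ for every item $i$ and every $j>i$.

If no core job precedes item $i$, then $t_i<A$. The conditions for the pairs $i<j$ then hold exactly when $i$ precedes all $j>i$. If some core job precedes $i$, then $t_i\ge H$, and $i$ must follow all $j>i$. This is also sufficient, because then $t_i-p_j\ge3H$.

A potential schedule therefore consists of an arbitrary set of items in increasing order, a potential schedule of the core, and the remaining items in decreasing order.

*Counting.* If the Subset Sum instance has $\nu$ solutions, then

$$K(J,0)=2^m+(2^N-1)\,\nu.$$

Taking $N=1$ proves #P-hardness. For the second claim take $N=m^{\lceil1/\varepsilon\rceil}$. Then $n=m+3N$ satisfies $m\le n^\varepsilon$ and $N\ge n/4$. We get $K(J,0)\le2^{n^\varepsilon}$ if $\nu=0$, and $K(J,0)\ge2^{n/4}$ otherwise. ∎

## 6 Conclusions

In the worst case, the pairwise rule without banned intervals leaves exactly $\mathrm{Cat}_n$ schedules. The full rule leaves $\lambda^{n+o(n)}$, where $2.868<\lambda\le2.9$. Solving the two sides of the pivot separately lowers the rate again, to exactly $1+\sqrt2$. All three rates exceed the rate $2$ of the subset method, so the advantage of FastSchedule observed in [10] does not extend to all instances.

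The exact value of $\lambda$ remains open. Our upper bound treats each subproblem on its own, although different subproblems share their thresholds. Taking this dependence into account is a natural way to narrow the remaining gap of about one percent.
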